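# Real and spurious cycles in minimum cuts of sparse networks with many clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse minimum cuts of a sparse random network with $q$ planted clusters of equal size. The degree distribution may be any one that has a giant component and $\langle k\ln k\rangle<\infty$. The number of nodes tends to infinity first, and then $q$. We determine the minimum cut up to $o(1/\ln q)$ per node and prove that it undergoes two transitions as the fraction of intra-cluster links grows. The first is at $\langle k\rangle/\langle k(k-1)\rangle$. Below it no method beats chance, and above it every minimum cut does. Up to a second, explicit and strictly larger value, every minimum cut also arranges a positive fraction of the nodes into long spurious cycles. These lower the cut by $h/\ln q$ per node, where $h$ is an entropy of long paths given by a recursion on a tree.

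---

A partitioning method returns clusters whether or not the data contain any. To interpret its output, one has to know which part of an optimal partition reflects the data and which part has been fitted to noise. Reichardt and Leone [1] raised this question for minimum cuts of sparse networks with a given degree distribution. Their replica symmetric calculation predicts that the cut ignores the planted clusters until the probability $p_{in}$ of an intra-cluster link passes a critical value. They gave formulas for two clusters and treated more clusters numerically.

Most later work concerns the best possible estimator when degrees are Poissonian. For two clusters its threshold is the Kesten–Stigum bound [2, 3]. For many clusters that bound can be beaten [4, 5]. As $q\to\infty$, Banks et al. place the critical value of $p_{in}\langle k\rangle$ between 1 and 2 [5]. Chin et al. locate it up to a constant when $q$ grows with the network [6], and the corresponding value on trees is 1 [7]. The minimum cut itself has been computed asymptotically for large degree [8], and for two strongly separated clusters of large degree [9]. Without planting, the leading term for many parts is an analogue for links of the dismantling theorem of Janson and Thomason [10].

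Here we treat the minimum cut at fixed degree and at every value of $p_{in}$, in the limit of many clusters. Its threshold converges to that of the best possible estimator. Our main result is the term of order $1/\ln q$ in its size, which identifies the competing solutions and reveals a second transition. The coefficient is the entropy of long loops that Marinari and Semerjian studied with the cavity method [11].

We use the following form of the ensemble of [1]. Fix a degree distribution $p(k)$ with
$$\langle k\ln k\rangle<\infty,\qquad \kappa=\langle k(k-1)\rangle/\langle k\rangle\in(1,\infty].$$
The $N$ nodes are divided at random into $q$ clusters with identical degree sequences of even sum. The empirical degree distribution converges to $p$, together with its mean. Pair the half-links inside each cluster uniformly at random, and keep each link independently with probability $\theta$. The kept links are *planted* and form a graph $H$. Pair all other half-links uniformly across the whole network into *noise* links. The resulting multigraph $G$ has $m$ links and $p_{in}=\theta+(1-\theta)/q$.

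For a partition $\sigma$ into $q$ equal parts, let $G_\sigma$ and $H_\sigma$ consist of the links of $G$ and $H$ that lie inside parts. Then $\mathrm{cut}(\sigma)=m-|G_\sigma|$ is the Potts energy of [1] up to a constant. The *accuracy* of $\sigma$ is the fraction of correctly labelled nodes under the best matching of parts to clusters.

Put $L=\ln q$. The terms "whp" (with high probability), $o(1)$ and $o(N)$ refer to $N\to\infty$ at fixed $q$. We write $\epsilon_q$ for quantities that do not depend on $N$ and vanish as $q\to\infty$ at fixed $p$ and $\theta$. Constants in $O(\cdot)$ do not depend on $q$.

The 2-core of a graph is its largest subgraph of minimum degree at least two. We call the node set $C$ of the 2-core of $H$ the *core*. The graph $G$ converges locally to the Galton–Watson tree $T$ with degree distribution $p$. Its links are planted independently with probability $\theta$, and a fresh uniform cluster label is drawn across each noise link. A link is *live*, seen from one of its ends, if it starts an infinite planted path. The core converges to the set of nodes with at least two live links [12].

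Let $g_0(x)=\sum_kp(k)x^k$ and $g_1=g_0'/\langle k\rangle$. The probability $w$ that a link is live is the largest root in $[0,1]$ of $w=\theta[1-g_1(1-w)]$. It is continuous in $\theta$ and positive exactly for $\theta>\theta_1=1/\kappa$. Define
$$S=1-g_0(1-w),\qquad c=S-wg_0'(1-w),\qquad \Psi(\theta)=\frac{\langle k\rangle w^2}{2\theta}-c,\tag{1}$$
with $\Psi(0)=0$. Here $S$ is the fraction of nodes in giant components of $H$, and $c$ is the fraction in the core. Let $z$ denote the number of independent cycles of a graph, that is, links minus nodes plus components. Then $z(H)/N\to\Psi(\theta)$ and $z(G)/N\to\Psi(1)$.

To define the entropy, delete from $T$ all links at core nodes and call the result $T^\circ$. Delete also the links at nodes of degree above $d$. For $0<u\le1$, consider the messages
$$y_{i\to j}=f=\frac{u+e_1}{1+ue_1+e_2},\tag{2}$$
where $e_1$ and $e_2$ are the first two elementary symmetric polynomials of the messages $y_{l\to i}$, $l\ne j$. We shall see that (2) has a unique positive solution. At the root $o$, with $e_1,e_2$ formed from all incoming messages, set
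$$h_u=\mathbb E\Big[\ln(1+ue_1+e_2)-\tfrac12\sum_{j\sim o}\ln(1+y_{j\to o}\,y_{o\to j})\Big],\qquad h(\theta)=\lim_{d\to\infty}\lim_{u\to0}h_u.\tag{3}$$
Finally, let $\theta_2$ be the smallest root in $(\theta_1,1)$ of
$$(1-\theta)B=(1-A)(1-\theta A),\qquad A=g_1'(1-w),\quad B=wg_1''(1-w).\tag{4}$$

**Theorem.** *Fix $p$ as above and $\theta\in[0,1]$. The limits (3) and the root $\theta_2$ exist, and $h(\theta)>0$ if and only if $\theta<\theta_2$. Whp, every minimum cut $\sigma$ into $q$ equal parts has the following properties.*

*(a) Its size satisfies*
$$\left|\frac{\mathrm{cut}(\sigma)}N-\Big(\Psi(1)-\Psi(\theta)-\frac{h(\theta)}{\ln q}\Big)\right|\le\frac{\epsilon_q}{\ln q}.\tag{5}$$

*(b) Apart from $\epsilon_qN$ nodes in total, the core of each cluster lies in a single part and in the 2-core of $G_\sigma$. The accuracy is at least $c^2-\epsilon_q$.*

*(c) Call a node spurious if it lies in the 2-core of $G_\sigma$ but not in $C$. If $\theta\ge\theta_2$, at most $\epsilon_qN$ nodes are spurious. If $\theta<\theta_2$ and $q$ is large, their fraction exceeds a positive constant independent of $q$, and at most $\epsilon_qN$ of them are labelled correctly.*

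*Moreover, for every fixed $q$, any estimator based on $G$ has accuracy at most $S+(1-S)/q+o(1)$ whp. This is $1/q+o(1)$ for $\theta\le\theta_1$.*

The proof shows that one additional cycle inside a part costs $\ln q$ units of entropy, and that all the entropy of long paths outside the core can be spent at this rate.

Two consequences of local convergence are used throughout. Every subgraph of $G$ has only $o(N)$ components that contain a cycle. Also, since the mean degree converges, the links within a fixed distance of any $\eta N$ nodes form a vanishing fraction as $\eta\to0$. Using $\langle k\ln k\rangle<\infty$, we fix an integer $\Delta=\Delta(q)$ with
$$\ln\Delta\le\epsilon_qL,\qquad\sum_{k>\Delta}kp(k)\le\epsilon_q/L.\tag{6}$$

We begin with the entropy. A *path system* is a set $P$ of links of maximum degree at most two, and its *ends* are its nodes of degree one. For a graph $\Gamma$, let $Z_u(\Gamma)=\sum_{P\subset\Gamma}u^{\#\text{ends}}$.

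**Lemma 1.** *Let $\Gamma\subset G$ have bounded degrees and converge locally to a random tree. Then $N^{-1}\ln Z_u(\Gamma)$ converges to the value $h_u$ of that tree. Under the weights $u^{\#\text{ends}}$, the mean number of ends is at most $u\langle k\rangle N+o(N)$.*

*Proof.* We first show that (2) is a contraction. As in Wagner's work [13], we use the Grace–Walsh–Szegő theorem: a symmetric multiaffine polynomial has no zero with all variables in an open half-plane if it has no such zero on the diagonal.

In $r$ variables, the diagonal of $1+ue_1+e_2$ is $1+rut+\binom r2t^2$. For bounded $r$ it has no zero with $\mathrm{Re}\,t>-a$, for some $a>0$. Singling out one variable shows that $\mathrm{Re}(1/f)\ge a$ whenever all incoming messages have positive real part. The Schwarz–Pick lemma, applied to $1/f-a$ at positive arguments, gives
$$\sum_l|\partial\ln f/\partial\ln y_l|\le1-af.$$

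Now give each link of $P$ an additional weight $x\in(0,1]$, so that the recursion becomes $y=xf$. Condition on $P$ outside a ball that is a tree. The boundary messages lie in $[0,1/u]$, and all later ones lie in a fixed compact subinterval of $(0,\infty)$. The recursion therefore contracts the supremum distance between logarithms. Its limit is independent of the boundary condition and locally Lipschitz in $x$. Since $e_1\le1+e_2$ for arguments in $[0,1]$, the recursion preserves $[0,1]$, so the limiting messages are at most 1. A node is thus an end with probability at most $u$ times its degree.

A link with messages $y,y'$ is occupied with probability $yy'/(x+yy')$. Replace $yy'$ by $yy'/x$ in (3) and differentiate in $\ln x$, as in [14]. The terms containing derivatives of messages cancel by the recursion and the symmetry between the two ends of a link. What remains is the density of occupied links, which is the limiting derivative of $N^{-1}\ln Z_u$. Both functions vanish as $x\to0$, so they agree. ∎

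Integrating the bound on the ends shows that $h=\lim_{u\to0}h_u$ satisfies
$$0\le h_u-h\le u\langle k\rangle.\tag{7}$$
Deleting a link lowers $\ln Z_u$ by at most $\ln(1+u^{-2})$. Together with (7), this shows that $h$ changes little when a small fraction of the links is deleted, uniformly in the degree bound. Hence the limit (3) exists and is continuous in $\theta$. It also follows that whp
$$N^{-1}\ln Z_u(G-C)\le h(\theta)+u\langle k\rangle+o(1).\tag{8}$$

**Lemma 2.** *The root $\theta_2$ exists. For $\theta\ge\theta_2$, all components of $T^\circ$ are finite and $h=0$. For $\theta<\theta_2$ we have $h>0$.*

*Proof.* For $\theta\le\theta_1$ we have $T^\circ=T$, which is supercritical. Let $\theta>\theta_1$, so that $\theta A<1$ by strict convexity of $g_1$.

Consider a path that enters through a noise link, visits $j$ nodes along planted links, and leaves through a noise link. It avoids the core exactly when at most one of its side links is live. The expected number of such paths is $(1-\theta)\theta^{j-1}(A^j+jA^{j-1}B)$. The same count without the last link shows that the planted components of $T^\circ$ are finite. The noise links that join them form a Galton–Watson process with mean offspring
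$$\mu=(1-\theta)\Big[\frac A{1-\theta A}+\frac B{(1-\theta A)^2}\Big].$$

The equation $\mu=1$ is (4). We have $\mu>1$ near $\theta_1$, where $A>1$, and $\mu=0$ at $\theta=1$. The function $\mu$ is continuous, and $T^\circ$ shrinks as $\theta$ grows. So $\theta_2$ exists, and infinite components occur exactly for $\theta<\theta_2$. In a finite component the messages vanish as $u\to0$, so $h=0$ for $\theta\ge\theta_2$.

Let $\theta<\theta_2$, and let $\Gamma$ be $G-C$ without the nodes of degree above $d$. For large $d$, its local limit has a positive density of nodes with three infinite branches. A bounded number of rounds of leaf removal leaves these nodes with degree at least three, and leaves arbitrarily few leaves. Hence $z(\Gamma)\ge bN$ for some $b>0$.

After any $bN/2d$ nodes are deleted, the 2-core still has at least $b'N$ nodes, for some $b'>0$, and mean degree above $2+b/2$. A graph of minimum degree at least two and mean degree $\bar d$ has at least $\bar d(\bar d-1)^{M-2}$ non-backtracking walks on $M$ nodes per node [15]. For fixed $M$, all but $o(N)$ of these walks are paths. Choosing $t=\lfloor bN/2dM\rfloor$ disjoint paths in succession gives at least $[b'N(1+b/2)^{M-2}/2]^t/t!$ path systems with $2t$ ends. Letting $M\to\infty$ yields $h_u\ge(b/2d)\ln(1+b/2)$ for every $u$. ∎

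We now construct a small cut. Put $M=\lceil L^2\rceil$ and $Q=q\Delta M^2$, so that $\ln Q=(1+\epsilon_q)L$. A *decoration* is a collection of disjoint paths in $G-C$, each with one of $Q$ colours, with at most $2N/Q$ nodes of any colour. At most $N/M$ of the paths are called *seeds*. Every other path is an *ear*, and each of its two ends is joined by a link to a seed of its colour.

**Lemma 3.** *Whp, every decoration with $t\ge0$ ears yields a partition into $q$ equal parts that cuts at most $z(G)-z(H)-t+\epsilon_qN/L$ links.*

*Proof.* Ignore the links at nodes of degree above $\Delta$, and build a rooted spanning forest of what remains. Attach each node by a shortest path to its nearest core node, breaking ties by independent priorities of the core nodes. Use any spanning tree in components without a core node. Then repeatedly detach a minimal descendant subtree with at least $M$ nodes. This removes at most $N/M$ links and leaves trees of size at most $\Delta M$. By (6), the forest has at least
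$$N-|C|-\mathrm{comp}(G)-\epsilon_qN/L$$
links, where $\mathrm{comp}$ counts components. The trees rooted in the core of any one cluster contain at most $N/q+o(N)$ nodes, by local convergence and the symmetry of the labels.

Remove from the forest the link from every decorated node to its parent. Add the links of the decoration, the two links attaching each ear, and the $|C|+z(H)-o(N)$ planted links inside $C$. Each seed loses at most one link on balance, and each ear gains at least one. We now hold at least $m-z(G)+z(H)+t-\epsilon_qN/L$ links.

Group the trees into blocks according to their roots: one block for the core of each cluster, one for each colour, and one for each remaining tree. All held links lie inside blocks. Put the $q$ core blocks into different parts, trimming $o(N)$ nodes if necessary. Fill the parts in order with the remaining blocks. At most $q$ of these are split, and each contains $O(\Delta MN/Q)$ held links. The loss is $O(N/M)$. ∎

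**Lemma 4.** *Whp the minimum cut is at most $z(G)-z(H)-(h-\epsilon_q)N/L$, where $h=h(\theta)$.*

*Proof.* For $h=0$ use the empty decoration. Suppose $h>0$, so that $\theta<1$, and fix $0<\varepsilon<h/10$.

Given the numbers of links within and between clusters, $G$ is obtained from a fixed pairing by uniform permutations of the half-links of each cluster. Those numbers fluctuate by $o(N)$, and a transposition changes the minimum cut by at most two. By Azuma's inequality it therefore suffices to bound the expected minimum cut.

*Rewiring.* Draw a network $G'$ with parameter $\theta/(1-\delta)$ and core $C'$. Select each of its links independently with probability $\delta$, and call the selected set $R$. Release the half-links of $R$ and pair them again uniformly. The surviving planted links have the law of $H$, and $C\subset C'$. Given $H$, the law of the other links is invariant under permutations of their half-links within clusters, and their numbers between clusters are the usual ones up to $o(N)$. Applying the same permutations to both pairings couples this network to $G$ up to $o(N)$ links. We may thus work with it in place of $G$.

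Let $\Gamma$ be $G'-C'$ without the nodes of degree above $d$. Take $d$ large and $\delta$ small, so that the entropy of $\Gamma-R$ is at least $h-\varepsilon$. Consider collections of disjoint directed paths on $M$ nodes in $\Gamma$, each starting at a node whose ball of radius $M$ in $G'$ is a tree. Let $\mathcal F_R$ consist of the collections that avoid $R$.

Apply Lemma 1 with $u=M^{-2}$. At least $Z_u/2$ path systems in $\Gamma-R$ have $O(N/M^2)$ ends, and each becomes a member of $\mathcal F_R$ after $O(N/M)$ links are deleted. For large $q$ it follows that whp
$$|\mathcal F_R|\ge e^{(h-2\varepsilon)N}.$$

Choose $\Pi$ uniformly from $\mathcal F_R$. Call a node a *port* if it meets $R$. Call a node of a path of $\Pi$ a *fork* if it is not the last one and has a link of $G'$ outside $\Pi$. Given $G'$ and $C'$, the probability of a disjoint pair $(R,\Pi)$ is $\delta^{|R|}(1-\delta)^{m-|R|}/|\mathcal F_R|$. Since $|\mathcal F_R|$ decreases as $R$ grows, we have:

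(∗) Given $G'$, $C'$ and $\Pi$, the set $R$ stochastically dominates independent selection with probability $\delta$ on the links outside $\Pi$.

*Seeds.* Make each path a seed independently with a small probability $\zeta$, and give the seeds independent uniform colours. Reveal $G'$, $C'$, $R$, all starting nodes and all seeds. The starting nodes have at most $e^{\epsilon_qN}$ possibilities. Whp the seeds have at most $2\zeta N$ steps, with at most $d$ choices each. For small $\zeta$, the rest of $\Pi$ is therefore whp uniform on at least $e^{(h-3\varepsilon)N}$ possibilities, and most ports lie outside the seeds.

A collection is determined by its starting nodes and its choices at forks. So whp $\Pi$ has at least $hN/(2\ln d)$ forks. By (∗), the seeds whp carry at least $\beta N$ released half-links, where $\beta>0$ does not depend on $q$.

*Ears.* Reveal the other paths one after another, step by step. The *surprise* of a step is minus the logarithm of its conditional probability. It vanishes unless the step leaves a fork. By uniformity, the total surprise is whp at least $(h-3\varepsilon)N$, and it is always $O(N)$.

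At each port that is reached, toss a coin that shows heads with probability $1/J$, for a constant $J$ chosen below. Along each path repeat the following cycle.

1. Wait for a port showing heads. Open an ear there, and give it an independent uniform colour.
2. Continue until the surprise since the opening is at least $\ln Q$.
3. Wait for a port showing heads, close the ear there, and move to the next node.

An ear still open at the end of a path is abandoned. There are $O(N/L)$ cycles in all.

Steps with surprise above $\sqrt L$ contribute at most $Nd\sqrt L\,e^{-\sqrt L}$ to the expected total. Let $\ell=\lceil L^{1/4}\rceil$. By (∗), the expected number of forks that begin a run of $\ell$ forks without heads is at most $N(1-\delta/J)^\ell$. Phases 1 and 3 thus contain $O(\ell N/L)$ forks in expectation, and their steps of surprise at most $\sqrt L$ contribute $O(NL^{-1/4})$. Such steps contribute at most $\ln Q+\sqrt L$ to each phase 2. For large $q$, the expected number of closed ears is therefore at least $(h-4\varepsilon)N/L$.

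Call a pair $(v,a)$ a *mark* if an ear of colour $a$ opens or closes at $v$. Each port occurs in at most one mark. At the start, and given the history up to any mark,
$$\mathbb P\big((v,a)\text{ is a later mark}\big)\le\frac2{JQ}.\tag{9}$$
Indeed, an ear that has just opened can reach $v$ along only one path. To close there, it needs this path to have conditional probability at most $1/Q$, and it needs heads at $v$. An ear not yet opened needs heads at $v$ and the independent colour $a$.

*Attachment.* We generate the marks by the soft local time method of Popov and Teixeira [16]. Take an independent unit-rate Poisson process on $[0,\infty)$ for each pair $(v,a)$ with $v$ a port outside the seeds, and one for the outcome "no further mark". Each has a pointer, initially at 0.

At stage $j$, let $\nu_j$ be the conditional law of the next outcome. Advance the pointers at the speeds $\nu_j$ until one meets a new Poisson point. This selects the outcome, and we sample the history leading to it from its conditional law. By memorylessness, the exploration has the correct law and the durations of the stages are standard exponentials independent of it. Beyond the final pointers, the processes are still independent Poisson processes.

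Given the exploration, the point used by the $i$-th mark $x_i$ has mean position $\sum_{j\le i}\nu_j(x_i)$. Let $n$ be the number of marks. Summing first over $i\ge j$ and using (9) bounds the expected sum of these positions by $2\,\mathbb En/(JQ)$.

Give the port $v$ the colour $a$ if its $Q$ processes together have exactly one point in $[0,\lambda/Q]$, and this point belongs to $(v,a)$. The ports are then coloured independently, each colour having probability at most $\lambda/Q$. A mark fails to agree with the colour of its port only if its point lies beyond $\lambda/Q$ or an unused point interferes. The expected number of failures is at most $(2/(J\lambda)+\lambda)\,\mathbb En$. Choose $\lambda<\beta/(4\langle k\rangle)$ small and then $J$ large, so that this is below $\varepsilon N/L$.

It remains to perform the uniform pairing of the released half-links. Designate one of them at each port outside the seeds. Whp, for each colour, a fraction at least $\beta/(2\langle k\rangle Q)$ of the designated half-links is joined to seeds of that colour. Given these numbers, the assignment of colours to ports is uniform. The same holds for the Poisson colouring, whose numbers are whp smaller. The two can thus be coupled so that whp every coloured port is joined to a seed of its colour.

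Keep the closed ears whose two marks agree with the colours of their ports. Their expected number is at least $(h-5\varepsilon)N/L$. Ears and seeds have at most $M$ nodes and were coloured independently, so whp no colour has more than $2N/Q$ nodes. Lemma 3 completes the proof. ∎

For the opposite bound we first show that the planted cycles cannot be kept without keeping the cores together.

**Lemma 5.** *For every $\varepsilon>0$ there is an $\eta>0$, independent of $q$, such that whp every $F\subset H$ with $z(F)\ge z(H)-\eta N$ has two properties. Its 2-core misses at most $\varepsilon N$ links of the 2-core of $H$. One component of $F$ can be chosen in each cluster so that together they miss at most $\varepsilon N$ nodes of $C$.*

*Proof.* We may assume $\theta>\theta_1$, since otherwise $|C|=o(N)$. The 2-core of any $F\subset G$ satisfies
$$\sum_v(\deg v-2)=2z(F)-o(N).\tag{10}$$
So at most $2\eta N+o(N)$ branching nodes of the 2-core of $H$ lose a link in passing to the 2-core of $F$. A lost link takes its whole chain of degree-two nodes with it. These chains are finite in the local limit, which proves the first property.

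For the second we use the following result of Bollobás and Riordan [17]. Fix a degree distribution of finite mean with some mass on degrees at least three. For a uniform pairing on $s$ nodes, the largest component has its predicted size up to $\varepsilon s$, except with probability $e^{-\Omega(s)}$. This holds uniformly over degree sequences close enough to that distribution in degree-weighted $\ell^1$ distance.

Given its degrees, $H$ is a uniform pairing in each cluster. So is what remains after a prescribed set of its randomly numbered links is revealed and deleted. A union bound over such sets gives an $\eta'>0$ for which, whp, deleting any $\eta'N/q$ links in a cluster leaves a component with at least $(S-\varepsilon/4)N/q$ nodes. This component misses at most $\varepsilon N/2q$ core nodes of the cluster, because only a fraction $S+o(1)$ of the nodes lie in large components of $H$.

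Add to $F$ all links of $H$ outside its 2-core. This creates no new connections between core nodes. By the first property, with $\eta$ small, the result misses more than $\eta'N/q$ links in at most a fraction $\varepsilon/2$ of the clusters. ∎

Let $K_\sigma$ be the 2-core of $G_\sigma$, and let $t(\sigma)=z(G_\sigma)-z(H_\sigma)$. Since $G_\sigma$ has at least as many components as $G$,
$$\mathrm{cut}(\sigma)\ge z(G)-z(H_\sigma)-t(\sigma).\tag{11}$$

**Lemma 6.** *Fix $a,\varepsilon>0$, let $q$ be large, and put $t=\lceil(a+\varepsilon)N/L\rceil$. Let $\mathcal K$ be a family of partial pairings that depends only on $H$, and suppose that whp $G$ contains at most $e^{aN}$ of its members. Then whp $t(\sigma)\le(a+2\varepsilon)N/L$ for every partition $\sigma$ into equal parts such that deleting any $t$ links from $K_\sigma$ gives a member of $\mathcal K$.*

*Proof.* Extend a spanning forest of $H_\sigma$ to one of $G_\sigma$. Exactly $t(\sigma)$ noise links of $G_\sigma$ lie outside it, all of them in $K_\sigma$. If the bound fails, then by (6) they include a set $Y$ of $t$ links that are not self-loops and avoid nodes of degree above $\Delta$. The graph $K_\sigma-Y$ has the same nodes and the same $o(N)$ components as $K_\sigma$.

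Condition on $H$ and number the noise links at random. There are at most $\binom mt$ choices for the numbers of the links in $Y$. For each choice, reveal all other links. If these contain more than $e^{aN}$ members of $\mathcal K$, so does $G$, and we discard that event. Otherwise there are at most $e^{aN}q^{o(N)}$ choices for $K_\sigma-Y$ and the parts of its components.

Such a choice assigns the $2t$ unpaired half-links to parts, with at most $\Delta N/q$ in each. They are all paired within parts with probability at most $(\Delta N/q)^t/t!$. The total probability is at most
$$e^{aN+o(N)}\Big(\frac{e^2m\Delta N}{qt^2}\Big)^t\le\exp\{aN-(1-\epsilon_q)tL+o(N)\},$$
which tends to zero. ∎

*Proof of the theorem.* Let $\sigma$ be a minimum cut. Lemma 6, with $a=\langle k\rangle$ and the family of all partial pairings, gives $t(\sigma)=O(N/L)$. Lemma 4 and (11) then give $z(H)-z(H_\sigma)=O(N/L)$. Lemma 5 now proves the first sentence of (b).

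Let $\rho_{ab}$ be the fraction of cluster $a$ that lies in part $b$. This matrix is a convex combination of permutation matrices, so the accuracy is at least
$$\frac1q\sum_{a,b}\rho_{ab}^2\ge\Big(\frac1q\sum_a\max_b\rho_{ab}\Big)^2\ge c^2-\epsilon_q.$$
This completes (b).

Let $K'\subset K_\sigma$ be the 2-core of $H_\sigma$. Compare (10) for $K_\sigma$ and for $K'$. It shows that only $O(N/L)$ links of $K_\sigma-K'$ touch $K'$ or a node of degree at least three in $K_\sigma$. By Lemma 5, at most $\epsilon_qN$ further links touch $C$. Delete all these from $K_\sigma-K'$. What remains is a path system $P\subset G-C$ with at most $\epsilon_qN$ ends. Moreover, $K_\sigma$ differs from $H[C]\cup P$ in at most $\epsilon_qN$ links, where $H[C]$ is the 2-core of $H$.

Let $\mathcal K$ consist of the partial pairings $K$ that differ in at most $\eta N$ links from $H[C]\cup P$, for some path system $P\subset K$ that avoids $C$ and has at most $\eta N$ ends. For large $q$, it contains $K_\sigma$ even after $O(N/L)$ links are deleted. By (8), the number of its members in $G$ is at most
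$$u^{-\eta N}Z_u(G-C)\sum_{j\le\eta N}\binom mj\le e^{(h+\varepsilon)N},$$
if first $u$ and then $\eta$ are chosen small. Lemma 6 gives $t(\sigma)\le(h+3\varepsilon)N/L$. Together with (11) and Lemma 4, this proves (a).

For (c), first let $\theta\ge\theta_2$. By Lemma 2, all but an arbitrarily small fraction of the nodes of $G-C$ lie in tree components of bounded size. Each such component that meets $P$ contains an end of $P$. So at most $\epsilon_qN$ nodes are spurious.

Now let $\theta<\theta_2$. If at most $\gamma N$ nodes are spurious, then $K_\sigma$ differs from $H[C]$ in at most $(\gamma+\epsilon_q)N$ links. For small $\gamma$, at most $e^{hN/2}$ subgraphs of $G$ lie within $2\gamma N$ links of $H[C]$. Lemma 6 would then give $t(\sigma)\le3hN/4L$, which contradicts (11) and Lemma 4.

To see that the spurious nodes are mislabelled, cut $P$ into stretches of $r$ nodes. This loses $\epsilon_qN$ nodes for fixed $r$, and each stretch lies in one part. By the local limit, apart from $\epsilon_qN$ nodes, two nodes of a stretch share a cluster only if they share a component of $H-C$. The fraction of nodes in such components of size above $\sqrt r$ vanishes as $r\to\infty$. Of the other nodes, at most $\sqrt r$ per stretch are labelled correctly. Letting $q$ and then $r$ tend to infinity proves (c).

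The last statement is the usual percolation bound (compare [6]). Reveal $H$ to the estimator. The noise links are then independent of the labels. The conditional law of the labels is unchanged by permuting them among components of $H$ that are isomorphic, with the $G$-degrees of their nodes included. Each type of finite tree occurs equally often in all clusters, up to $o(N)$. Hence, under each of the $q!$ matchings, a fraction $1/q+o(1)$ of the nodes in finite components is labelled correctly. These nodes make up a fraction $1-S$ of the network. ∎

As an example, take the Bethe lattice with three links per node, the main example of [1]. Here $w=\max(0,2-1/\theta)$ and $\Psi=w^3/2$. Equation (4) reduces to $2(1-\theta)=3\theta-2$, so the two transitions are at
$$\theta_1=\tfrac12,\qquad\theta_2=\tfrac45.$$
For any fixed degree $k\ge3$ and $\theta\le1/(k-1)$, the solution of (2) satisfies $y^2\to2/(k-1)$ as $u\to0$. The minimum cut per node is then
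$$\frac k2-1-\frac1{\ln q}\Big[\ln(k+1)-\frac k2\ln\frac{k+1}{k-1}\pm\epsilon_q\Big].\tag{12}$$
For $k=3$ the bracket tends to $\frac12\ln2$.

The two transitions depend on the degree distribution in different ways. For Poissonian degrees $\theta_1=1/\langle k\rangle$, while (4) gives $\theta_2\sim\ln\langle k\rangle/\langle k\rangle$ at large mean degree. At fixed mean, a larger variance lowers $\theta_1$, which confirms for many clusters the effect of fat tails reported in [1]. If the variance is infinite, as for the power laws with exponent 3 studied there, then $\theta_1=0$. If it is finite, $\theta_1=1/\kappa$ lies strictly below the Kesten–Stigum value $1/\sqrt\kappa$. The naive estimate of [1] equates the planted cut with the minimum cut of a random network. For minimum degree at least two it tends to $2/\langle k\rangle$ as $q\to\infty$, so it misses the dependence on the variance altogether.

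To summarize, in the limit of many clusters the minimum cut detects the planted partition as soon as any method can. It does so by retaining the 2-cores of the clusters. As long as the rest of the network percolates, it also converts the entropy of long paths into spurious cycles, at the rate of one cycle per $\ln q$. Only from $\theta_2$ on are almost all nodes in the 2-core of its parts genuine. We have not determined the threshold of the minimum cut at a fixed $q$, nor its exact limiting accuracy between the bounds $c^2$ and $S$.

---

[1] J. Reichardt and M. Leone, Phys. Rev. Lett. **101**, 078701 (2008); arXiv:0711.1452.

[2] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová, Phys. Rev. E **84**, 066106 (2011).

[3] E. Mossel, J. Neeman and A. Sly, Probab. Theory Relat. Fields **162**, 431 (2015), and Combinatorica **38**, 665 (2018); L. Massoulié, Proc. STOC (2014).

[4] E. Abbe and C. Sandon, arXiv:1512.09080.

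[5] J. Banks, C. Moore, J. Neeman and P. Netrapalli, Proc. COLT (2016); arXiv:1607.01760.

[6] B. Chin, E. Mossel, Y. Sohn and A. S. Wein, Proc. COLT (2025); arXiv:2503.03047.

[7] E. Mossel, Ann. Appl. Probab. **11**, 285 (2001).

[8] A. Dembo, A. Montanari and S. Sen, Ann. Probab. **45**, 1190 (2017); S. Sen, Random Struct. Algorithms **53**, 504 (2018).

[9] A. Coja-Oghlan, O. Cooley, M. Kang and K. Skubch, arXiv:1505.02985.

[10] S. Janson and A. Thomason, Combin. Probab. Comput. **17**, 259 (2008).

[11] E. Marinari and G. Semerjian, J. Stat. Mech. P06019 (2006).

[12] S. Janson and M. J. Luczak, Random Struct. Algorithms **30**, 50 (2007).

[13] D. G. Wagner, J. Combin. Theory B **99**, 347 (2009).

[14] A. Dembo, A. Montanari and N. Sun, Ann. Probab. **41**, 4162 (2013).

[15] N. Alon, S. Hoory and N. Linial, Graphs Combin. **18**, 53 (2002).

[16] S. Popov and A. Teixeira, J. Eur. Math. Soc. **17**, 2545 (2015).

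[17] B. Bollobás and O. Riordan, J. Combin. Theory B **113**, 236 (2015).
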